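\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\epsilon}
\newcommand{\pt}{\partial}

\begin{document}

\title{\bfseries On Controllability of a Planar Hyperbolic Equation with Internal Single-point Degeneracy: an Arithmetic Criterion under Geometric Control}
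\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\pt_t^2u-\Div(|x|^\alpha\nabla u)=\chi_\omega f$ in dimension two, with a control region that does not contain the degenerate point. For every $\alpha\in(0,2)$ outside an explicit discrete set, we exhibit smooth star-shaped domains depending on a length $L>1/2$, and we let the control act outside a thin neighborhood of four radial segments. For every $L$, the rays that miss the degenerate point, and all their limits, reach the control region in a uniformly bounded time. Nevertheless, the equation is exactly controllable, for a thin enough neighborhood and a large enough time, if and only if $L$ is a rational number with odd numerator. Hence this geometric control condition is not sufficient, and an arbitrarily small smooth deformation of the domain can destroy exact controllability. A similar criterion is proved for the classical wave equation in certain plane domains with one corner.
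\end{abstract}

\section{Introduction}

For a wave equation with smooth, uniformly elliptic coefficients, exact controllability is a question about rays. The theorem of Bardos, Lebeau and Rauch \cite{BLR}, completed in \cite{BG}, says in essence that it holds exactly when every ray of geometric optics meets the control region. When the coefficient vanishes at an interior point, it is natural to ask what replaces this geometric control condition.

Degenerate hyperbolic equations have mostly been studied in one dimension (\cite{ACL,Gueye}). In higher dimension, Yang and Wu \cite{YW} considered the coefficient $|x|^\alpha$ by means of a Carleman estimate. Their control acts near a part of the boundary and also near the degenerate point. Yang and Guo \cite{YG} then obtained boundary controllability from the multiplier $x\cdot\nabla$, with no control near the degenerate point. This suggests that control at that point should be superfluous as soon as the rays are controlled.

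The metric $|x|^{-\alpha}dx^2$ has a conic singularity, and waves are diffracted there (\cite{CT,Hintz,MW}). The strongest singularities of nonfocusing waves follow the \emph{geometric} geodesics, which are \emph{locally} limits of geodesics missing the tip. Baskin and Wunsch \cite{BW} proved the nontrapping resolvent estimate when all geometric geodesics escape, no three cone points are collinear and no two are conjugate. They observed that a geometric geodesic need not be a \emph{global} limit of regular ones, and left open whether propagation along such a geodesic can be ruled out \cite[Remark 1]{BW}. Geometric control is known to remain sufficient for $C^1$ metrics \cite{BDL}. It is known to be insufficient for time-dependent potentials \cite{LLZ} and for space-time observation sets \cite{HX}.

In this paper we show that geometric optics does not decide the controllability of the equation of \cite{YW}. In dimension two, and for all $\alpha$ outside a discrete set, we construct domains depending on a length $L>1/2$ in which the regular rays are uniformly controlled. We then determine exactly when control from outside a thin neighborhood of four radial segments is possible: $L$ must be rational with odd numerator. For the other values of $L$, waves stay trapped on geometric geodesics that are not limits of regular rays. Our domains have a reflecting boundary and violate the collinearity and conjugacy assumptions of \cite{BW}. Arithmetic conditions are familiar for networks of strings \cite{DZ}, where irrational lengths favor control. Here they prevent it.

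The mechanism is that of an interferometer. The degenerate point sends a wave to one side or the other according to the sign of its angular momentum, and a parabolic piece of boundary acts as a Fourier transform. The profile $y_-^{-1/2}$, which is extremal in Hilbert's inequality, is thus split into two equal parts. They travel along paths whose lengths differ by $2L$, and for suitable phases they cancel in the only direction that leads to the control region. Most of the work consists in showing that no other wave can be trapped.

Section \ref{S2} states the results, and Section \ref{S3} reduces controllability to the absence of quasimodes. The rays are studied in Section \ref{S4}. In Section \ref{S5} we show that quasimodes correspond to solutions of a system on the real line, which is solved in Section \ref{S6}. The proofs are completed in Section \ref{S7}, and Section \ref{S8} lists some questions.

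\section{Problems and main results}\label{S2}

Let $\alpha\in(0,2)$, let $\Om\subset\R^2$ be a smooth bounded domain containing $0$, and let $\omega\subset\Om$ be open. We consider
\begin{equation}\label{EQ}
\begin{cases}
\pt_t^2u-\Div(|x|^\alpha\nabla u)=\chi_\omega f,&\text{in }\Om\times(0,T),\\
u=0,&\text{on }\pt\Om\times(0,T),\\
u(0)=u_0,\ \pt_tu(0)=u_1,&\text{in }\Om.
\end{cases}
\end{equation}
Let $\mathcal H_0^1(\Om)$ be the closure of $C_0^\infty(\Om)$ for the norm $\||x|^{\alpha/2}\nabla u\|_{L^2}+\|u\|_{L^2}$. The system is \emph{exactly controllable in time $T$} if any two states of $\mathcal H^1_0(\Om)\times L^2(\Om)$ can be joined by a control $f\in L^2(\Om\times(0,T))$.

Write $x=|x|e^{i\varphi}$ and set
\[
\kappa=\frac2{2-\alpha},\qquad r=\kappa|x|^{1/\kappa},\qquad \theta=\frac\varphi\kappa\in Y:=\R\big/\tfrac{2\pi}{\kappa}\Z .
\]
Then $|x|^{-\alpha}dx^2=dr^2+r^2d\theta^2$ is a flat cone. Lengths and the distance $d$ refer to this metric. A \emph{regular ray} is a unit speed generalized geodesic of $\overline\Om$, reflecting or gliding at the boundary as in \cite{BLR}, that does not pass through $0$.

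We assume that
\begin{equation}\label{kappa}
\tfrac32\kappa\notin\Z\quad\text{and}\quad 2\kappa\notin\Z .
\end{equation}
This excludes a discrete subset of $\alpha\in(0,2)$. It means that $\pi,2\pi,3\pi,4\pi$ are nonzero in $Y$. Hence
\[
\Lambda=\{\pm\pi/2,\ \pm3\pi/2\}\subset Y
\]
has four elements, and $\pm5\pi/2\notin\Lambda$.

Given $L>1/2$, let $\varrho$ be any smooth, positive, even function on $Y$ such that
\begin{equation}\label{rho}
\varrho\Big(\frac\pi2+\vt\Big)=\frac1{\cos^2(\vt/2)},\qquad
\varrho\Big(\frac{3\pi}2+\vt\Big)=\frac L{\cos\vt}\qquad\text{for small }|\vt|.
\end{equation}
Define
\begin{equation}\label{Om}
\Om=\{r<\varrho(\theta)\},\qquad K=\{\theta\in\Lambda,\ 0\le r\le\varrho(\theta)\},\qquad
\omega_\delta=\{x\in\Om\mid d(x,K)>\delta\}.
\end{equation}
We call the four segments of $K$ the \emph{arms}, and their outer ends the \emph{vertices}. Near the arm of direction $\theta_0$ we use $\vt=\theta-\theta_0$ and the Euclidean coordinates $z=re_\vt$, where $e_\vt=(\cos\vt,\sin\vt)$. Near its vertex the boundary is the parabola $z_1=1-z_2^2/4$ if $\theta_0=\pm\pi/2$, and the line $z_1=L$ if $\theta_0=\pm3\pi/2$.

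The first result is that geometric control holds for every $L>1/2$.

\begin{theorem}\label{T1}
Assume \eqref{kappa}--\eqref{Om} and $L>1/2$. There is $\delta_0>0$ such that every regular ray of length $10(L+2)$, and hence every uniform limit of such rays, contains a point at distance at least $\delta_0$ from $K$.
\end{theorem}

Our main result is the following criterion. Fractions are written in lowest terms.

\begin{theorem}\label{T2}
Assume \eqref{kappa}--\eqref{Om} and $L>1/2$.
\begin{enumerate}
\item[(i)] If $L=p/q$ with $p$ odd, there are $\delta_1,T>0$ such that \eqref{EQ} with $\omega=\omega_\delta$ is exactly controllable in time $T$ for all $\delta\in(0,\delta_1]$.
\item[(ii)] If $L$ is irrational, or $L=p/q$ with $p$ even, then \eqref{EQ} with $\omega=\omega_\delta$ is not exactly controllable for any $\delta>0$ and any $T>0$.
\item[(iii)] In both cases, for every $r_0>0$ there are $\delta,T>0$ such that \eqref{EQ} with $\omega=\omega_\delta\cup(\Om\cap\{r<r_0\})$ is exactly controllable in time $T$.
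\end{enumerate}
\end{theorem}

The same proof applies to the classical wave equation near a corner. Let $\beta\in(0,2\pi)$ be such that $\kappa=\pi/\beta$ satisfies \eqref{kappa}. Use \eqref{rho}--\eqref{Om} on the cone with this value of $\kappa$. The half $\Om\cap\{0<\theta<\beta\}$ is a Euclidean plane domain containing two of the arms, whose union we call $K'$. Let $\Om'$ be a bounded plane domain that coincides with this half near $K'$ and is smooth except for its corner at $0$.

\begin{theorem}\label{T3}
For such $\beta$ and for $L>1/2$, the conclusion of Theorem \ref{T1} holds for the rays of $\Om'$ that miss the corner, with $K'$ in place of $K$. The Dirichlet problem for $\pt_t^2u-\Delta u=\chi_{\{d(\cdot,K')>\delta\}}f$ is exactly controllable in $H_0^1(\Om')\times L^2(\Om')$ for some $\delta,T>0$ if and only if $L=p/q$ is rational and $p\not\equiv2\pmod 4$.
\end{theorem}

\begin{remark}
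Multiplying $\varrho$ by $1+s\zeta$, where $\zeta$ is an even cutoff equal to $1$ near $\pm3\pi/2$, replaces $L$ by $(1+s)L$. Cases (i) and (ii) are both dense in this smooth family. Hence no condition that is stable under small smooth deformations of the domain can characterize exact controllability of \eqref{EQ}. Moreover, the path going back and forth along the arms $\pm\pi/2$ is a geometric geodesic in the sense of \cite{MW,BW}, and it never leaves $K$. So control of all geometric geodesics is not necessary, by (i), and control of all limits of regular rays is not sufficient, by (ii).
\end{remark}

\section{Well-posedness and quasimodes}\label{S3}

A cutoff at $|x|\sim s$ has weighted energy $O(s^\alpha)$, so $C_0^\infty(\Om\setminus\{0\})$ is dense in $\mathcal H_0^1(\Om)$. The map $u\mapsto|x|^{\alpha/2}u$ is unitary from $L^2(dx)$ onto $L^2(r\,dr\,d\theta)$, and $|x|^{\alpha/2}$ is a multiple of $r^{\kappa-1}$. This map therefore transforms $-\Div(|x|^\alpha\nabla)$ into the Friedrichs extension of
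\[
H=-\Delta+\frac{\mu^2}{r^2},\qquad\mu=\kappa-1 .
\]
From now on $\Delta$, $\nabla$, the outer normal $n$ and all $L^2$ norms are those of the cone. For Theorem \ref{T3} we take $\mu=0$ and allow only functions that are odd in $\theta$. Everything below applies to both cases.

In both cases $\nabla u$ and $u/r$ are controlled in $L^2$ by the form norm. So $H$ is positive with compact resolvent, and the wave equation is well posed by the spectral theorem. Functions in $D(H)$ are $H^2$ up to the boundary, away from $0$.

Throughout, $\la$ runs through a sequence tending to $+\infty$, and the index of sequences is omitted. We put $P=H-\la^2$.

\begin{lemma}\label{Lrel}
For $u\in D(H)$,
\begin{equation}\label{rel}
\|\nabla u\|^2\le\la^2\|u\|^2+\|Pu\|\|u\|,\qquad
\int_{\pt\Om}(r\pt_r\cdot n)|\pt_nu|^2=2\la^2\|u\|^2-2\re(Pu,r\pt_ru).
\end{equation}
In particular, if $\|u\|\to0$ and $\|Pu\|=O(\la)$, then $\|\nabla u\|+\|\pt_nu\|_{L^2(\pt\Om)}=o(\la)$.
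\end{lemma}

\begin{proof}
The inequality follows by pairing $Pu$ with $u$. For the identity, multiply by $r\pt_r\bar u$, integrate over $\Om\cap\{r>s\}$, and note that $r^{-2}\,r\pt_r$ is divergence free. The terms on $\{r=s\}$ are bounded by $Cs\int_{\{r=s\}}(|\nabla u|^2+(r^{-2}+\la^2)|u|^2)$. By integrability they tend to $0$ along some sequence $s\to0$. The last statement follows because $r\pt_r\cdot n>0$ on $\pt\Om$.
\end{proof}

We shall use the following consequence. Let $u$ be bounded with $Pu=o(\la)$, and let $\zeta$ be smooth and constant near $0$. Then $P(\zeta u)=O(\la)$, and
\begin{equation}\label{loc}
P(\zeta u)=o(\la)\quad\text{if $u\to0$ in $L^2$ on a neighborhood of }\supp\nabla\zeta .
\end{equation}
To see this, apply the inequality in \eqref{rel} to $\zeta_1u$, where $\zeta_1$ is a cutoff equal to $1$ near $\supp\nabla\zeta$.

\begin{lemma}\label{LH}
Let $\omega$ be open and nonempty. Exact controllability fails in every time if and only if there are sequences $\la\to\infty$ and $u\in D(H)$ with $\|u\|=1$, $\|Pu\|=o(\la)$ and $\|u\|_{L^2(\omega)}\to0$.
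\end{lemma}

\begin{proof}
Let $\mathcal A(u,v)=(v,-Hu)$ on $D(H^{1/2})\times L^2$, and let $\mathcal B(u,v)=\chi_\omega v$. By duality, exact controllability in time $T$ is equivalent to the observability inequality
\[
\|U\|^2\le C\int_0^T\|\mathcal Be^{t\mathcal A}U\|^2dt .
\]
For $\mathcal A$ skew-adjoint and $\mathcal B$ bounded, this holds for some $T$ if and only if there is $C$ with
\[
\|U\|\le C\big(\|(\mathcal A-i\la)U\|+\|\mathcal BU\|\big)\qquad\text{for all }\la\in\R,\ U\in D(\mathcal A);
\]
see \cite[Theorem 5.1]{Miller}, which builds on \cite{BZ}. A sequence as in the statement violates this estimate, with $U=(u/(i\la),u)$.

Conversely, suppose that the right side tends to $0$ along unit vectors $U=(u,v)$. If $\la$ had a bounded subsequence, compactness would give an eigenfunction of $H$ vanishing on $\omega$. This is impossible, since eigenfunctions are analytic on the connected set $\Om\setminus\{0\}$. After conjugation we may thus assume $\la\to+\infty$. The functions $w_\pm=(v\pm iH^{1/2}u)/2$ satisfy $(\pm H^{1/2}-\la)w_\pm\to0$. So $w_-\to0$, and $w=\mathbf 1_{[\la-1,\la+1]}(H^{1/2})w_+$ satisfies $w-v\to0$, $\|w\|^2\to1/2$ and $Pw=o(\la)$.
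\end{proof}

A \emph{$K$-quasimode} is a sequence $u\in D(H)$ with $\|u\|=1$, $\|Pu\|=o(\la)$ and $\|u\|_{L^2(\omega_\delta)}\to0$ for every $\delta>0$. It has \emph{parity} $\ep\in\{1,-1\}$ if $u(r,-\theta)=\ep u(r,\theta)$.

\section{Geometric control condition}\label{S4}

Consider a reflection at a point $z$ near a vertex. Let the ray arrive with velocity $e_\vt$ and leave with velocity $-e_{\vt'}$, where $\vt,\vt'$ are small. Its angular momenta $z\wedge\dot z$ before and after are
\[
\ell=-z\cdot\pt_\vt e_\vt,\qquad \ell'=z\cdot\pt_{\vt'}e_{\vt'} .
\]
The law of reflection says that $z$ is a critical point of $z\cdot(e_\vt+e_{\vt'})$ on the boundary. On the line $z_1=L$ this gives
\begin{equation}\label{flatray}
\vt'=-\vt,\qquad\ell'=2L\sin\vt-\ell .
\end{equation}
On the parabola the critical value of $z\cdot\xi$ is $|\xi|^2/\xi_1$. For $\xi=e_\vt+e_{\vt'}$ it equals
\begin{equation}\label{Phi}
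\Phi=2+\phi(\tau\tau'),\qquad\phi(s)=\frac s{1-s/4},\qquad \tau=2\tan\frac\vt2,\quad\tau'=2\tan\frac{\vt'}2 .
\end{equation}
Hence $\ell=-\pt_\vt\Phi$ and $\ell'=\pt_{\vt'}\Phi$. When $\vt,\vt'=O(\delta)$, we obtain
\begin{equation}\label{parray}
\vt'=-\ell\,(1+O(\delta)),\qquad\ell'=\vt\,(1+O(\delta)).
\end{equation}
The errors here are relative, so the signs are exact.

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that a regular ray of length $10(L+2)$ stays within a small distance $\delta$ of $K$. While it is in the part $z_1>1/4$ of the neighborhood of an arm, its velocity changes only by inward normal impulses, and the normal is $(1,0)+O(\delta)$. So $\dot z_1$ is nonincreasing and $\dot z_2$ has total variation $O(\delta)$. Since $|z_2|\le\delta$, we get $\dot z_2=O(\delta)$ at every contact with the boundary. All contacts are therefore nearly normal reflections.

Between two reflections the ray is a straight line with $\ell\ne0$. A complete straight line sweeps the angle $\pi\sgn\ell$. So a ray leaving the vertex $\theta_0$ with data $(\vt',\ell')$ arrives in the direction $\theta_0+\pi\sgn\ell'$ with the same data. Each straight piece is shorter than $L+2$, so there are at least ten reflections.

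We claim that no reflection on a flat piece has three reflections before it and three after it. By symmetry, consider the vertex $3\pi/2$. Since $5\pi/2\notin\Lambda$, a reflection there that has a predecessor and a successor satisfies $\ell>0$ and $\ell'<0$, that is,
\begin{equation}\label{stay}
\ell>\max(0,2L\sin\vt).
\end{equation}
Also $\vt\neq0$, by \eqref{parray} at the preceding reflection. Reversing time changes the sign of $\vt$, so we may assume $\vt<0$. Then $\vt'=|\vt|$ and $\ell'<-2L\sin|\vt|$. By \eqref{parray}, the ray comes back from the parabola to the same flat piece with data
\[
\ell''=|\vt|(1+O(\delta)),\qquad\vt''\ge2L|\vt|(1+O(\delta)).
\]
As $4L^2>1$, these data violate \eqref{stay} for small $\delta$. This proves the claim.

Reflections number $4,5,6,7$ therefore alternate between the two parabolas. The angular momenta of the three chords joining them have alternating signs, so the first and the third have the same sign. By \eqref{parray} they have opposite signs, a contradiction.
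\end{proof}

\section{Reduction to a system on the line}\label{S5}

We write $g\simeq h$ if $\|g-h\|_{L^2}\to0$. Let $\cC$ be the space of bounded sequences $g$ in $L^2(\R)$ such that, for every $s>0$,
\[
\|g\|_{L^2(|\tau|>s)}+\|\hat g\|_{L^2(|\xi|>s\la)}\to0 .
\]
A sequence on $Y$ or on $\pt\Om$ is \emph{concentrated} on a finite set if, up to $\simeq$, it is a sum of cut-off elements of $\cC$ in charts centered at the points of this set. The choice of charts does not matter. We use $\tau=2\tan(\vt/2)$ on $Y$ and $z_2$ near a vertex.

A bounded sequence in $L^2(Y)$ is \emph{slow} if it contains only modes $e^{ik\theta}$ with $|k|\le k_\la$, where $k_\la=o(\la)$. Every concentrated sequence is slow up to $\simeq$.

We need a standard fact on oscillatory integrals (see \cite[Chapters 4, 10, 11]{Zw}). Let
\begin{equation}\label{FIO}
\mathcal Tg(s)=\Big(\frac\la{2\pi}\Big)^{1/2}\int e^{i\la\Psi(s,\tau)}A(s,\tau)g(\tau)\,d\tau ,
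\end{equation}
where $\Psi$ is real, $\Psi_{s\tau}\ne0$, and $A$ is smooth with small support. Then $\mathcal T$ is uniformly bounded on $L^2$. Suppose moreover that $\nabla\Psi=0$, $|\Psi_{s\tau}|=1$ and $A=1$ at the origin. Then $\mathcal T$ and $\mathcal T^*$ preserve $\cC$. On $\cC$, and up to $\simeq$, they are inverse to each other and independent of $A$. Indeed, the canonical transformation fixes the origin, so this follows from Egorov's theorem and the fact that a semiclassical pseudodifferential operator acts on $\cC$ by the value of its symbol at the origin.

We first construct exact solutions on the cone, by separation of variables as in \cite{CT}. On $L^2(Y)$ set
\[
\nu=(-\pt_\theta^2+\mu^2)^{1/2},\qquad S=e^{-i\pi\nu},\qquad Ef(r,\cdot)=(2\pi\la)^{1/2}J_\nu(\la r)e^{-i\pi\nu/2}f .
\]
For slow $f$, the function $Ef$ belongs to the form domain near $0$ and solves $PEf=0$. For an even cutoff $\chi$ with small support, equal to $1$ near $0$, put
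\[
W_\pm f(r,\theta)=\Big(\frac\la{2\pi}\Big)^{1/2}\int e^{\pm i\la r\cos\vt}\chi(\vt)f(\theta+\vt)\,d\vt,\qquad B_\pm f=W_\pm f|_{\pt\Om}.
\]

\begin{lemma}\label{LE}
Let $f$ be slow and $0<r_1<r_2$. Then $\|Ef\|^2_{L^2(r<r_1)}=2r_1\|f\|^2+o(1)$, and $Ef-W_+Sf-W_-f\to0$ uniformly on $\{r_1\le r\le r_2\}$.
\end{lemma}

\begin{proof}
Consider one mode $k$ and put $X=\la r$, so that $\nu=o(X)$. Schl\"afli's formula \cite[\S6.2]{Watson} gives $J_\nu(X)=\frac1{2\pi}\int_{-\pi}^\pi e^{i(X\sin s-\nu s)}ds+O(X^{-1})$. Integrating by parts away from $\pm\pi/2$, we get
\begin{equation}\label{Sch}
J_\nu(X)=\frac1{2\pi}\sum_\pm e^{\mp i\pi\nu/2}\int e^{\pm iX\cos\vt-i\nu\vt}\chi(\vt)\,d\vt+O(X^{-1}).
\end{equation}
By stationary phase, $J_{\nu+j}(X)=(2/\pi X)^{1/2}(\cos(\xi-j\pi/2)+o(1))$ for $j=0,\pm1$, with $\xi$ real and independent of $j$. Lommel's formula
\[
\int_0^XJ_\nu(s)^2s\,ds=\tfrac12X^2\big(J_\nu^2-J_{\nu-1}J_{\nu+1}\big)(X)
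\]
shows that this integral is $X(1+o(1))/\pi$. This gives the first assertion.

In the integrals in \eqref{Sch}, replacing $\nu$ by $|k|$ costs $O(X^{-3/2})$. Indeed, $(1+|k|)(\nu-|k|)$ is bounded, so the amplitude $e^{-i(\nu-|k|)\vt}-1$ is $O(X^{-1})$ at the critical point $\vt=O(|k|/X)$. Since $\chi$ is even, we may then replace $|k|$ by $-k$. The error in the second assertion is thus $O(\la^{-1/2})$ for each mode. There are $o(\la)$ modes, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The phase $\pm\varrho(\theta)\cos(\theta'-\theta)$ of $B_\pm$ has nonzero mixed derivative when $\supp\chi$ is small. So $B_\pm:L^2(Y)\to L^2(\pt\Om)$ is uniformly bounded. Near a vertex the phase is $\pm z\cdot e_\vt$, and it satisfies the additional conditions stated after \eqref{FIO}. Up to $\simeq$, the operators $B_\pm$ are therefore unitary from sequences concentrated on $\Lambda$ onto sequences concentrated on the vertices.

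\begin{proposition}\label{Pred}
For a given sequence $\la\to\infty$, a $K$-quasimode of parity $\ep$ exists if and only if there is a sequence $f$ in $L^2(Y)$ of parity $\ep$ such that $\liminf\|f\|>0$, both $f$ and $Sf$ are concentrated on $\Lambda$, and
\begin{equation}\label{bc}
B_+Sf+B_-f\simeq0 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: from $f$ to a quasimode.} We may take $f$ slow. By Lemma \ref{LE}, the norm of $V=Ef$ in $L^2(\Om)$ is bounded above and below, and $\|V\|_{L^2(\pt\Om)}\to0$. For $r\ge\delta$, the operators $W_\pm$ are uniformly bounded on $L^2(Y)$ and enlarge supports by at most $\supp\chi$. Taking $\supp\chi$ small in Lemma \ref{LE} gives $\|V\|_{L^2(\omega_\delta)}\to0$ for each $\delta$.

Put $u=-i\la(P-i\la)^{-1}V\in D(H)$ and $w=V-u$. Then $(P-i\la)w=0$ in $\Om$, and $w=V$ on $\pt\Om$. The function $h=(P+i\la)^{-1}w$ satisfies $\la\|h\|\le\|w\|$ and $\|Ph\|\le\|w\|$. Hence $\|\pt_nh\|_{L^2(\pt\Om)}\le C\|w\|$ by \eqref{rel}. Green's formula gives $\|w\|^2=-\int_{\pt\Om}\pt_nh\,\overline V$, so $w\to0$. Since $Pu=-i\la w$, the sequence $u/\|u\|$ is a $K$-quasimode of parity $\ep$.

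\textbf{Step 2: the Neumann data of a quasimode.} Let $u$ be a $K$-quasimode and $\psi=\la^{-1}\pt_nu$. By \eqref{rel}, $\|\psi\|$ is bounded above and below. We show that $\psi$ is concentrated on the vertices. Lemma \ref{Lrel}, applied to cutoffs of $u$, shows that $\psi$ and $\la^{-1}\nabla u$ tend to $0$ in $L^2$ away from $K$.

Near a vertex, write the boundary as $z_1=g(z_2)$, where $g'(0)=0$. Use the coordinates $\xi=g(z_2)-z_1$ and $s=z_2$, and let $\zeta$ be a cutoff equal to $1$ near the vertex. The field $Z=\zeta^2s\,\pt_s$ is tangent to $\pt\Om$. Multiplying $(\Delta+\la^2)u=o(\la)$ by $Z\bar u+\frac12(\Div Z)\bar u$ gives
\[
\re\int\sum_{j,k}\pt_{z_j}Z_k\,\pt_{z_j}u\,\pt_{z_k}\bar u=o(\la^2).
\]
On $K$, the only nonzero derivative of $Z$ is $\pt_{z_2}Z_2=\zeta^2$, and $\pt_s=\pt_{z_2}$. Hence $\|\pt_s(\zeta u)\|=o(\la)$.

Let $\mathcal J$ be a mollifier in $s$ at the scale $\rho/\la$, with $\rho$ fixed. Then $w=(1-\mathcal J)(\zeta u)$ belongs to $D(H)$ and tends to $0$. We have $\|\zeta u\|_{H^2}=O(\la^2)$, and $[P,\mathcal J]$ has norm $O(\la^{-1})$ from $H^2$ to $L^2$. So $Pw=O(\la)$, and Lemma \ref{Lrel} gives $(1-\mathcal J)(\zeta\psi)\simeq0$. Thus $\zeta\psi$ has vanishing mass at frequencies above $C\la/\rho$. Since $\rho$ is arbitrary, $\psi$ is concentrated.

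\textbf{Step 3: from a quasimode to $f$.} For slow $h$, Green's formula gives $(\psi,Eh)_{\pt\Om}=-\la^{-1}(Pu,Eh)_\Om\to0$. By Lemma \ref{LE},
\[
(S^*B_+^*\psi+B_-^*\psi,\ h)\to0 .
\]
The first entry is itself slow up to $\simeq$, so it tends to $0$. Set $f=-B_-^*\psi$. Then $Sf\simeq B_+^*\psi$, and $f$ has all the required properties.
\end{proof}

From now on we rescale unitarily to the variable $y=\la^{1/2}\tau$, with dual variable $\eta$. We introduce
\begin{gather*}
X_\pm=\mathbf 1_{\{\pm y>0\}},\qquad\Pi_\pm=\mathbf 1_{\{\pm\eta>0\}},\qquad Rg(y)=g(-y),\\
Gg(y)=(2\pi)^{-1/2}\int e^{iyy'}g(y')\,dy',\qquad\cD=-i\big(y\pt_y+\tfrac12\big).
\end{gather*}
Thus $\Pi_\pm$ are Fourier multipliers and $\cD$ generates the dilations. Functions of $\cD$ commute with $X_\pm$, $\Pi_\pm$ and $R$. Also $G^2=R$ and $G\cD=-\cD G$.

\begin{lemma}\label{LFM}
On $\cC$ and up to $\simeq$, the operator $-B_-^*B_+$ equals $M$ at $3\pi/2$ and $F$ at $\pi/2$, where
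\[
M=-e^{2i\la L-i\Theta(y)}R,\quad\Theta(y)=\frac{Ly^2}{1+y^2/(4\la)},\qquad
F=\gamma\,N_\la(\cD)\,G,\quad\gamma=-e^{2i\la-i\pi/4}.
\]
Here the functions $N_\la$ are uniformly bounded on $\R$ and tend to $1$ locally uniformly. In particular,
\begin{equation}\label{int}
MX_\pm=X_\mp M,\qquad FX_\pm=\Pi_\pm F,\qquad F\Pi_\pm=X_\mp F .
\end{equation}
\end{lemma}

\begin{proof}
On the line, the phases of $B_\pm$ are $\pm(L\cos\vt+z_2\sin\vt)$. Taking an amplitude even in $\vt$, we find $B_+=B_-e^{2i\la L\cos\vt}R$. Since $2\la L\cos\vt=2\la L-\Theta(y)$, this gives $M$.

On the parabola, apply stationary phase in $z_2$ to the kernel of $B_-^*B_+$. The critical value is \eqref{Phi}, and the second derivative at the origin is $-1$. So $-B_-^*B_+\simeq\gamma\mathcal T$, where $\mathcal T$ has the form \eqref{FIO} with phase $\phi(\tau\tau')$.

Let $\zeta\in C_0^\infty(1/2,2)$ be equal to $1$ near $1$, and set
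\[
Q_\la(\rho)=e^{i\pi/4}(\la/\pi)^{1/2}\zeta(\rho)e^{-4i\la(\sqrt\rho-1)^2},\qquad
N_\la(\sigma)=\int Q_\la(\rho)\rho^{-1/2+i\sigma}d\rho .
\]
Then $N_\la(\cD)g(y)=\int Q_\la(\rho)g(\rho y)\,d\rho$. The second derivative of $4(\sqrt\rho-1)^2$ with respect to $\log\rho$ is $4\rho-2\sqrt\rho\ge2-\sqrt2$. Van der Corput's lemma bounds $N_\la$ uniformly, and stationary phase gives $N_\la\to1$ locally uniformly. The operator $N_\la(\cD)$ dilates the supports of $g$ and $\hat g$ by at most a factor $2$, so it preserves $\cC$.

In the variable $\tau$, the kernel of $N_\la(\cD)G$ is $(\la/2\pi)^{1/2}\int Q_\la(\rho)e^{i\la\rho\tau\tau'}d\rho$. The critical value of $\rho s-4(\sqrt\rho-1)^2$ in $\rho$ is $\phi(s)$. Near the origin this kernel therefore has the form \eqref{FIO} with phase $\phi(\tau\tau')$ and $A(0,0)=1$, up to $O(\la^{-1/2})$. Hence $N_\la(\cD)G\simeq\mathcal T$ on $\cC$.
\end{proof}

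\begin{proposition}\label{Psys}
For a given sequence $\la\to\infty$, a $K$-quasimode of parity $\ep$ exists if and only if there are $a,b,c\in\cC$ with $\liminf(\|a\|+\|b\|+\|c\|)>0$ and
\begin{equation}\label{sys}
\Pi_-a\simeq\Pi_+b\simeq\Pi_-c\simeq0,\qquad F(a+b)\simeq c+\ep Ra,\qquad Mc\simeq b .
\end{equation}
\end{proposition}

\begin{proof}
Let $f$ have parity $\ep$ and be concentrated on $\Lambda$. If its components at $\pi/2$ and $3\pi/2$ are $f_1$ and $f_2$, those at $-\pi/2$ and $-3\pi/2$ are $\ep Rf_1$ and $\ep Rf_2$.

We have $f\to0$ in $L^1(Y)$ and weakly in $L^2(Y)$. Since $\nu-|k|\to0$ as $|k|\to\infty$, the operator $S$ acts on $f$, up to $\simeq$, by translating the positive modes by $\pi$ and the negative modes by $-\pi$. The projections onto these modes have smooth kernels off the diagonal, and in a chart they differ from $\Pi_\pm$ by operators with bounded kernels. So they act on each component as $\Pi_\pm$.

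Set $a=\ep R\Pi_-f_1$, $b=f_2$ and $c=\Pi_+f_1$, so that $f_1=c+\ep Ra$. The positive modes of $Sf$ at the point $5\pi/2\notin\Lambda$ are $\Pi_+b$. Hence $Sf$ is concentrated on $\Lambda$ exactly when $\Pi_+b\simeq0$. In that case its components at $\pi/2$ and $3\pi/2$ are $a+b$ and $c$. By Lemma \ref{LFM}, \eqref{bc} then reads $f_1\simeq F(a+b)$ and $f_2\simeq Mc$. Conversely, a solution of \eqref{sys} defines $f$ through $f_1=c+\ep Ra$ and $f_2=b$. Proposition \ref{Pred} concludes the proof.
\end{proof}

\section{Resonance condition}\label{S6}

We now show that the solvability of \eqref{sys} is governed by the condition
\begin{equation}\label{res}
e^{4i\la}\to-1,\qquad e^{2i\la L}\to\ep .
\end{equation}

The first tool is the classical Mellin diagonalization of the Hilbert transform on a half-line. For $g\in L^2(\R)$ supported in $\{y\le0\}$, write
\[
g(-y)=(2\pi)^{-1/2}\int\tilde g(\sigma)y^{-1/2+i\sigma}d\sigma\qquad(y>0).
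\]
This unitary transform turns $\cD$ into multiplication by $\sigma$. We use $\int_0^\infty y^{s-1}e^{\pm iy\eta}dy=\Gamma(s)e^{\pm i\pi s/2}\eta^{-s}$ and $|\Gamma(\frac12+i\sigma)|^2=\pi/\cosh\pi\sigma$. For $\eta>0$ they give
\[
\hat g(\pm\eta)=(2\pi)^{-1/2}\int e^{i\arg\Gamma(1/2+i\sigma)\pm i\pi/4}\sqrt{m_\pm}\,\tilde g\;\eta^{-1/2-i\sigma}d\sigma,\qquad
m_\pm(\sigma)=\frac{e^{\mp\pi\sigma}}{2\cosh\pi\sigma}.
\]
Note that $m_++m_-=1$, and that $X_-\Pi_\pm X_-$ is multiplication by $m_\pm$. For $g,h$ supported in $\{y\le0\}$ we deduce
\begin{gather}
\|X_-\Pi_\pm g\|^2=\int m_\pm^2|\tilde g|^2,\qquad\|X_+\Pi_\pm g\|^2=\int m_+m_-|\tilde g|^2,\label{M1}\\
\|\Pi_-g-R\Pi_+h\|=\|\sqrt{m_-}\,\tilde g-i\sqrt{m_+}\,\tilde h\| .\label{M2}
\end{gather}
Taking $h=-ig$ gives
\begin{equation}\label{M3}
\|\Pi_-g+iR\Pi_+g\|=\|(\sqrt{m_-}-\sqrt{m_+})\,\tilde g\|,
\end{equation}
which is small when $\tilde g$ lives near $\sigma=0$.

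The second tool is a version for sequences of H\"ormander's global wave front set \cite{Hor}. For $Z=(y,\eta)$, let $\varphi_Z(s)=\pi^{-1/4}e^{i\eta s-(s-y)^2/2}$. The map $\cV g(Z)=(2\pi)^{-1/2}(g,\varphi_Z)$ is an isometry into $L^2(\R^2)$. The marginals of $|\cV g|^2$ are $|g|^2$ and $|\hat g|^2$, each convolved with a Gaussian.

Let $\cC_0$ consist of the sequences in $\cC$ that tend weakly to $0$ in $L^2(\R_y)$. Equivalently, $\cV g\to0$ in $L^2$ on $\{|Z|\le\rho\}\cup\{|Z|\ge\la^{1/2}/\rho\}$ for every $\rho$. For $g\in\cC_0$, define a closed cone $\dir(g)\subset\R^2\setminus\{0\}$ as follows: a point is outside $\dir(g)$ if $\cV g\to0$ in $L^2$ on a conic neighborhood of it. Clearly $\dir(g+h)\subset\dir(g)\cup\dir(h)$ and $\dir(Rg)=-\dir(g)$. Moreover, $\dir(g)=\emptyset$ if and only if $g\simeq0$.

\begin{lemma}\label{Ldir}
Let $g\in\cC_0$.
\begin{enumerate}
\item[(a)] If $\Pi_\mp g\simeq0$, then $\dir(g)\subset\{\pm\eta\ge0\}$. If $\dir(g)\subset\{\eta>0\}$, then $\Pi_-g\simeq0$.
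\item[(b)] $Fg$ and $Mg$ belong to $\cC_0$. Their cones are the images of $\dir(g)$ under
\[
\mathsf f(y,\eta)=(-\eta,y)\qquad\text{and}\qquad\mathsf m(y,\eta)=(-y,2Ly-\eta),
\]
respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the description of the marginal in $\eta$.

For (b), note that $N_\la(\cD)\to1$ and $e^{-i\Theta}\to e^{-iLy^2}$ strongly, together with their adjoints. So $F$ and $M$ preserve $\cC_0$. We may replace $F$ by the operator $\mathcal T$ in the proof of Lemma \ref{LFM}. In the rescaled variables its phase is $\Psi(y,y')=\la\phi(yy'/\la)$. On the support of the amplitude, all derivatives of $\Psi$ of order at least two are uniformly bounded, and the same holds for $\Theta$.

It suffices to consider $|Z|,|Z'|\le s_\la\la^{1/2}$, where $s_\la\to0$ slowly. Expand the phases to first order at the centers of the Gaussians and integrate by parts, as in \cite{CNR}. This gives
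\begin{align*}
|(\mathcal T\varphi_Z,\varphi_{Z'})|&\le C(1+d_1)^{-3},&d_1&=|\eta+\Psi_y|+|\eta'-\Psi_{y'}|,\\
|(M\varphi_Z,\varphi_{Z'})|&\le C(1+d_2)^{-3},&d_2&=|y+y'|+|\eta+\eta'-\Theta'(y)| .
\end{align*}
We have $\Psi_{yy'}=1+o(1)$. By Schur's test, the parts of these kernels where $d_j\ge\rho$ therefore have operator norm $O(1/\rho)$. Also
\[
d_1\ge|Z'-\mathsf fZ|-o(|Z|+|Z'|),\qquad d_2\ge|Z'-\mathsf mZ|-o(|Z|+|Z'|).
\]
Suppose that $|Z'|\ge\rho$ and that the direction of $Z'$ is separated from that of $\mathsf fZ$ by a fixed angle. Then $d_1\ge\rho/C$ for large $\la$, and likewise for $\mathsf m$ and $d_2$. Letting $\la\to\infty$ and then $\rho\to\infty$, we obtain $\dir(Fg)\subset\mathsf f\dir(g)$ and $\dir(Mg)\subset\mathsf m\dir(g)$. The same argument for the adjoints gives the reverse inclusions.
\end{proof}

\begin{proposition}\label{Pnec}
Let $L>1/2$, and let $a,b,c\in\cC$ solve \eqref{sys} with $\liminf(\|a\|+\|b\|+\|c\|)>0$. Then, along a subsequence, \eqref{res} holds and $\liminf\|c\|>0$.
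\end{proposition}

\begin{proof}
Pass to a subsequence along which $e^{2i\la}$ and $e^{2i\la L}$ converge and $a,b,c$ have weak limits $a_0,b_0,c_0$ in $L^2(\R_y)$.

\textbf{Step 1: the weak limits vanish.} The range of $\Pi_+$ is the Hardy space of the upper half-plane. A nonzero element $g$ of this space satisfies
\begin{equation}\label{log}
\int\frac{\log|g(y)|}{1+y^2}\,dy>-\infty .
\end{equation}
By \eqref{sys}, both $c_0$ and $e^{-iLy^2}c_0$ belong to the Hardy space. By uniqueness of boundary values, the holomorphic extension of the second function is $e^{-iLz^2}c_0(z)$. It is bounded on the line $\operatorname{Im}z=1$, so $|c_0(y+i)|\le Ce^{-2Ly}$. Applying \eqref{log} to $c_0(\cdot+i)$ gives $c_0=0$, and hence $b_0=0$. (This is the known fact that a free Schr\"odinger wave cannot vanish on a half-line at two times; compare \cite{Zhang}.)

Now $Ga_0$ is a nonzero multiple of $Ra_0$, and $X_+Ga_0=G\Pi_-a_0=0$. So $a_0$ vanishes on a half-line, and $a_0=0$ by \eqref{log}. Thus $a,b,c\in\cC_0$.

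\textbf{Step 2: the cones lie on the axes.} By Lemma \ref{Ldir}, $\dir(a)$ and $\dir(c)$ lie in $\{\eta\ge0\}$, while $\dir(b)=\mathsf m\dir(c)$ and $\dir(Ra)$ lie in $\{\eta\le0\}$. Consequently
\begin{equation}\label{sector}
\dir(c)\subset\{\eta\ge\max(0,2Ly)\}.
\end{equation}
Off the line $\{\eta=0\}$ no cancellation can occur in the sums $a+b$ and $c+\ep Ra$. There the cone of each sum is the union of the cones of its terms. Moreover $\mathsf f\dir(a+b)=\dir(c+\ep Ra)$.

Let $(y,\eta)\in\dir(c)$. If $y<0$, then $(-y,2Ly-\eta)\in\dir(b)$ has negative second coordinate, and its image $(\eta-2Ly,-y)$ under $\mathsf f$ lies in $\dir(c)$. By \eqref{sector}, $|y|\ge4L^2|y|$, which is false.

If $y>0$, then $\eta>0$, and $\mathsf f^{-1}(y,\eta)=(\eta,-y)$ lies in $\dir(b)$. So $\mathsf m^{-1}(\eta,-y)=(-\eta,y-2L\eta)$ lies in $\dir(c)$. By \eqref{sector}, $y\ge2L\eta\ge4L^2y$, which is again false. Hence $\dir(b)$ and $\dir(c)$ lie in $\{y=0\}$.

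If $Z\in\dir(a)$ is off both axes, it follows that $\mathsf fZ\in\dir(Ra)$, that is, $-\mathsf fZ\in\dir(a)$. Repeating the argument gives $-Z\in\dir(a)$, which contradicts $\dir(a)\subset\{\eta\ge0\}$. So $\dir(a)$ lies on the axes.

\textbf{Step 3: separation of the two axes.} Put $a'=\cV^*(\mathbf 1_{\{\eta>|y|\}}\cV a)$ and $a''=a-a'$. The kernel of $\cV\cV^*$ is bounded by $e^{-|Z-Z'|^2/4}$. Hence $a',a''\in\cC_0$, with
\[
\dir(a')\subset\{y=0,\ \eta>0\},\qquad\dir(a'')\subset\{\eta=0\}.
\]
By Lemma \ref{Ldir}, $\Pi_-a'\simeq0$, and then also $\Pi_-a''\simeq0$. Set $w=a'+b$ and $v=c+\ep Ra'$. By \eqref{sys}, $Fw-\ep Ra''\simeq v-Fa''$. The cone of the left side lies in $\{\eta=0\}$, and that of the right side in $\{y=0\}$. Both sides therefore tend to $0$:
\begin{equation}\label{vw1}
Fw\simeq\ep Ra'',\qquad Fa''\simeq v .
\end{equation}
By \eqref{int}, $X_+v\simeq F\Pi_-a''\simeq0$ and $FX_+w\simeq\ep R\Pi_-a''\simeq0$. Since $F$ is isometric on $\cC$ up to $o(1)$, we may replace $v,w$ by $X_-v,X_-w$. The definitions of $v$ and $w$ give $\Pi_+v\simeq c$, $\Pi_-w\simeq b$, and
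\begin{equation}\label{vw2}
\Pi_-v\simeq\ep R\Pi_+w,\qquad\Pi_-w\simeq M\Pi_+v .
\end{equation}
Finally, $\liminf\|w\|>0$. Indeed, if $w\to0$ along a subsequence, then $a'$, $b$, $c$ and $a''$ all tend to $0$ along it.

\textbf{Step 4: the Mellin transforms concentrate at $\sigma=0$.} Let $h=|\tilde v|^2+|\tilde w|^2$. The first relation in \eqref{vw2} and \eqref{M2} give $m_-|\tilde v|^2-m_+|\tilde w|^2\to0$ in $L^1$. Equivalently,
\[
|\tilde v|^2-m_+h\to0,\qquad|\tilde w|^2-m_-h\to0\qquad\text{in }L^1 .
\]
The second relation and \eqref{int} give $\|X_\pm\Pi_-w\|-\|X_\mp\Pi_+v\|\to0$. By \eqref{M1}, these two statements read
\[
\int m_+(m_+^2-m_-^2)h\to0,\qquad\int m_-(m_+^2-m_-^2)h\to0 .
\]
Subtracting them, we obtain
\begin{equation}\label{tanh}
\int\tanh^2(\pi\sigma)\big(|\tilde v|^2+|\tilde w|^2\big)\,d\sigma\to0 .
\end{equation}

\textbf{Step 5: the phases.} By \eqref{tanh} and Lemma \ref{LFM}, $F^2w\simeq\gamma^2Rw$. By \eqref{vw1}, $F^2w\simeq\ep Rv$. So $v\simeq\ep\gamma^2w$. By \eqref{tanh} and \eqref{M3},
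\[
\Pi_-w\simeq-iR\Pi_+w,\qquad\|\Pi_+w\|^2=\tfrac12\|w\|^2+o(1).
\]
The first relation in \eqref{vw2} now forces $-i\gamma^2\to1$, that is, $e^{4i\la}\to-1$.

It follows that $c\simeq i\ep\Pi_+w$, so $\liminf\|c\|>0$ and $b\simeq-\ep Rc$. The equation $Mc\simeq b$ becomes
\begin{equation}\label{last}
\big(e^{2i\la L-i\Theta(y)}-\ep\big)c\simeq0 .
\end{equation}
By \eqref{tanh}, $\rho^{-1/2}c(\cdot/\rho)\simeq c$ uniformly for $\rho\in[1,2]$. Hence
\[
\int\Big(\int_1^2\big|e^{2i\la L-i\Theta(\rho y)}-\ep\big|^2d\rho\Big)|c(y)|^2dy\to0 .
\]
For $|y|\le\la^{1/2}$, the derivative $\pt_\rho\Theta(\rho y)$ lies between $Ly^2/2$ and $4Ly^2$. For each $s>0$, the inner integral is therefore bounded below by a positive constant on $\{s\le|y|\le\la^{1/2}\}$. Since $c\in\cC$, we get $\|c\|_{L^2(|y|>s)}\to0$ for every $s>0$. So $e^{-i\Theta}c\simeq c$, and \eqref{last} gives $e^{2i\la L}\to\ep$.
\end{proof}

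\begin{proposition}\label{Psuf}
If \eqref{res} holds, then \eqref{sys} has a solution in $\cC$ with $\liminf\|c\|>0$.
\end{proposition}

\begin{proof}
For $j\ge1$, choose a unit vector $w_j$ supported in $\{y\le0\}$ with $\supp\tilde w_j\subset[-1/j,1/j]$. Dilations preserve these properties and commute with $\Pi_+$. So we may also assume that $\|(e^{-iLy^2}-1)\Pi_+w_j\|\le1/j$. By \eqref{M3}, $h_j=\Pi_-w_j+iR\Pi_+w_j$ has norm $O(1/j)$. Set
\[
a=\Pi_+w_j+\ep\gamma RGw_j,\qquad b=\Pi_-w_j,\qquad c=i\ep\Pi_+w_j .
\]
Since $Gw_j=\Pi_-Gw_j$, we have $\Pi_-a=\Pi_+b=\Pi_-c=0$. Fix $j$ and let $\la\to\infty$. Then $N_\la(\cD)\to1$ strongly, and $\gamma^2\to i$ by \eqref{res}. Therefore
\begin{align*}
F(a+b)-c-\ep Ra&\longrightarrow i\ep h_j,\\
Mc-b&\longrightarrow-h_j-iR(e^{-iLy^2}-1)\Pi_+w_j .
\end{align*}
Both limits have norm $O(1/j)$, and $\|c\|^2=\frac12+O(1/j)$. Letting $j\to\infty$ slowly enough with $\la$ gives sequences in $\cC$ that solve \eqref{sys}.
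\end{proof}

\section{Observability inequality and exact controllability}\label{S7}

\begin{lemma}\label{Lar}
Assume \eqref{kappa} and $L>1/2$. A $K$-quasimode of parity $\ep$ exists for some sequence $\la\to\infty$ if and only if either $L$ is irrational, or $L=p/q$ with $p$ even and $\ep=(-1)^{p/2}$.
\end{lemma}

\begin{proof}
By Propositions \ref{Psys}, \ref{Pnec} and \ref{Psuf}, such a quasimode exists exactly when \eqref{res} holds for some sequence. The first condition in \eqref{res} says that $4\la=\pi k+o(1)$ with $k$ odd. The second then says that $e^{i\pi kL/2}\to\ep$.

If $L$ is irrational, the numbers $e^{i\pi kL/2}$ with $k$ odd and large are dense in the unit circle. If $L=p/q$, they form a periodic sequence, so we need $e^{i\pi kp/(2q)}=\ep$ for some odd $k$. This requires $kp/q$ to be an even integer. Then $p$ is even, $k/q$ is an odd integer, and $\ep=(-1)^{p/2}$. Conversely, if $p$ is even, then $q$ is odd and every odd multiple $k$ of $q$ gives this value of $\ep$.
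\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In case (ii), Lemma \ref{Lar} provides a $K$-quasimode. By Lemma \ref{LH}, the observability inequality fails on every $\omega_\delta$ and in every time.

In case (i), suppose that controllability fails for all $\delta$ and $T$. Lemma \ref{LH} and a diagonal argument as $\delta\to0$ produce a $K$-quasimode. Along a subsequence, its even or its odd part has norm bounded below. After normalization, that part is a $K$-quasimode with a parity. This contradicts Lemma \ref{Lar}. So controllability holds for some $\delta_1$ and $T$, and it persists when $\delta$ decreases.

Suppose that (iii) fails. The same argument gives a $K$-quasimode $u$ with a parity that also tends to $0$ in $L^2(\Om\cap\{r<r_0\})$. We may assume $r_0<1/2$. Choose a smooth even function $\zeta$ that vanishes near the arms $\pm\pi/2$ and equals $1$ near the part $r\ge r_0/2$ of the arms $\pm3\pi/2$. By \eqref{loc}, one of $\zeta u$ and $(1-\zeta)u$ is a $K$-quasimode, after normalization and along a subsequence.

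The Neumann data of this quasimode vanish near one pair of vertices. In the proofs of Propositions \ref{Pred} and \ref{Psys} we then have $f_1\simeq0$ or $f_2\simeq0$. In both cases $c\simeq0$, which contradicts Proposition \ref{Pnec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
A ray of $\Om'$ that stays near $K'$ and misses the corner unfolds, by reflection in the two straight sides, to a regular ray of $\Om$ that stays near $K$. The proof of Theorem \ref{T1} applies to it.

Odd reflection identifies the Dirichlet Laplacian of $\Om\cap\{0<\theta<\beta\}$ with the restriction of $H$ to odd functions, for $\mu=0$. Lemma \ref{LH} and \eqref{loc} hold for the Dirichlet Laplacian of $\Om'$, with the same proofs. By \eqref{loc}, the existence of quasimodes concentrating on $K'$ depends only on a neighborhood of $K'$. So controllability in $\Om'$ fails for all $\delta$ and $T$ if and only if there is a $K$-quasimode of parity $-1$. By Lemma \ref{Lar}, this happens exactly when $L$ is irrational or $p\equiv2\pmod4$.
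\end{proof}

\section{Concluding Remarks}\label{S8}

Parts (ii) and (iii) of Theorem \ref{T2} show that acting at the degenerate point, as is done in \cite{YW}, can change the answer even when all regular rays are uniformly controlled. For bounded damping, observability is equivalent to exponential decay \cite{Haraux}. So, under the assumptions of Theorem \ref{T2}, the equation $\pt_t^2u-\Div(|x|^\alpha\nabla u)+\chi_{\omega_\delta}\pt_tu=0$ is exponentially stable for small $\delta$ exactly when $L$ is rational with odd numerator.

Several questions remain. The proof of part (i) is by contradiction and gives no bound on $\delta_1$, on $T$ or on the control cost in terms of $p$ and $q$. The exponents excluded by \eqref{kappa} are not treated. Neither are dimensions $N\ge3$, where a ray through the degenerate point has in general a whole sphere of geometric continuations instead of two.

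\end{document}
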